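# DP-Ledger: One Private Release Is Asymptotically Optimal for All Sequential Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A private sequential test must protect its stopping time as well as its decision, and tests run on the same participants must share one privacy budget. We show that neither requirement costs anything at first order when the error probabilities are small. We construct `DP-Ledger`, a single $\varepsilon$-differentially private stream of statistics that depends on no hypothesis and no error level. On a countable sample space, every composite hypothesis about i.i.d. data can be tested from this stream by post-processing. Under every i.i.d. alternative, the expected sample size has the same leading constant as that of the best $\varepsilon$-DP test tailored to the problem, even if that test may leak its stopping time. The result extends to dependent data. On an uncountable Polish space no release can serve all hypotheses, and `DP-Ledger` serves all weakly compact i.i.d. ones. We also give a finite-sample transformation that makes any $K$ tests with private decisions jointly private, stopping times included, on essentially the budget of one. By time $n$ it multiplies error probabilities by $(\log n)^{O(K)}$, and we prove that $(\log n)^{\Omega(K)}$ is necessary.

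## 1 Introduction

A sequential test collects observations only until the evidence suffices. For two simple hypotheses, the Sequential Probability Ratio Test (SPRT) of Wald (1945) needs the fewest observations on average (Wald and Wolfowitz, 1948). When the observations are personal records, the time at which such a test stops is itself a disclosure.

Michel, Basu and Kaufmann (2025) therefore require the stopping time and the decision to be jointly differentially private (DP). Their `DP-SPRT` is optimal up to a constant factor for two close Bernoulli hypotheses and small errors. They leave other distributions and composite hypotheses open. Their main tool, `OutsideInterval`, watches two boundaries for the price of one by letting a single noise variable push both outward.

We ask how much more one budget can pay for. A trial usually has several endpoints, and further questions arise once it is under way. The standard remedy gives each of $K$ tests the budget $\varepsilon/K$. Each test then needs at least about $K\log(1/\alpha)/\varepsilon$ observations at level $\alpha$, and nothing is left for unplanned questions. We show that, to first order as $\alpha\to0$, every test can perform as if it had the whole budget and did not need to hide its stopping time.

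**Related Work.** Zhang et al. (2022) study a private SPRT under Rényi DP. Under pure DP, Canonne et al. (2019) show that clipped likelihood ratios give fixed-sample tests of simple hypotheses that are optimal up to constants. For Bernoulli bandits, the divergence $D_\varepsilon$ used below appears in Azize et al. (2025) and Jourdan and Azize (2025). The closest work is Jacobsen et al. (2026). For a given pair of distributions, they identify $D_\varepsilon$ as the optimal growth rate of private e-values, derive a lower bound on the stopping time, and match it up to a multiplicative factor. They name composite hypotheses as a next step. These procedures are all built for a problem specified in advance.

One mechanism is exactly optimal for all users of a single count (Ghosh et al., 2009), but this already fails for histograms (Brenner and Nissim, 2010). The universality we obtain concerns error exponents, as in the non-private tests of Hoeffding (1965) and Zeitouni and Gutman (1991). Passing between tests and products of e-values is a familiar device in the non-private literature; see Ram and Ramdas (2026).

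Our mechanism builds on several earlier ideas. Uniform noise with a random radius is the $K$-norm mechanism (Hardt and Talwar, 2010; Steinke and Ullman, 2016), which we extend to infinitely many queries. Our threshold mode modifies the sparse vector technique (Dwork et al., 2009), with threshold noise that is never refreshed (Lyu et al., 2017) and exponential query noise (Durfee, 2023). Cohen et al. (2023) share one random parameter among many private tests, so that high confidence is paid for once, up to constant factors. We need that constant to equal one.

**Contributions.** (1) We introduce `SharedRadius`, a mechanism whose errors on infinitely many queries are controlled by one random variable with tail exponent up to the full budget $\varepsilon$. (2) We use it to build `DP-Ledger` and prove its universal optimality (Theorems 4 and 5). For instance, suppose the sample space is countable, the null hypothesis is any set $\mathcal N$ of distributions, and the data are i.i.d. from $\nu'$. Then the level-$\alpha$ test read off the ledger satisfies

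$$
\lim_{\alpha\to0}\frac{\mathbb E[\tau]}{\log(1/\alpha)}=\frac1{\inf_{\nu\in\mathcal N}D_\varepsilon(\nu'\|\nu)},
\qquad
D_\varepsilon(\nu'\|\nu):=\sup_{0\le g\le\varepsilon}\big\{\mathbb E_{\nu'}[g]-\log\mathbb E_\nu[e^{g}]\big\},
\tag{1}
$$

and no test with an $\varepsilon$-DP decision does better. (3) We show that a release serving all hypotheses exists if and only if the sample space is countable. (4) We give a non-asymptotic black-box transformation that protects the stopping times of arbitrary tests on arbitrary streams, and a lower bound of the same form (Theorems 7 and 8).

## 2 Preliminaries: Sequential Tests, Differential Privacy, and the Private Rate

**Sequential hypothesis testing.** Observations $X_1,X_2,\dots$ take values in a Polish space $\mathcal X$. A *hypothesis* $H$ is a non-empty set of laws of this stream. A *sequential test* is a randomized stopping time $\tau$ together with a decision $\hat d$ in a finite set, issued when $\tau<\infty$. A test of $H_0$ against $H_1$ is *$(\alpha,\beta)$-correct* if $P(\hat d=1)\le\alpha$ for all $P\in H_0$ and $P(\hat d=0)\le\beta$ for all $P\in H_1$.

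Two sequences are *neighbors* if they differ in at most one entry. A function has *sensitivity* $\Delta$ if its values on neighbors differ by at most $\Delta$.

**Definition 1 (Stable Hypothesis, Regular Source).** A hypothesis $H$ is *stable* if, for all $P\in H$ and all $n$, the conditional law of $(X_{n+1},X_{n+2},\dots)$ given $X_{1:n}$ belongs to $H$, $P$-almost surely. A law $Q$ is *regular* if it is stationary and there is $C_Q<\infty$ such that

$$
Q\big(|f(X_{1:n})-\mathbb E_Qf|\ge t\big)\le2e^{-t^2/(C_Qn)}
$$

for all $n$, all $t>0$ and all $f$ of sensitivity 1.

Every set of i.i.d. laws is stable. So are the exchangeable laws, the laws whose conditional means never exceed a given value, and the Markov chains with kernel in a given set and arbitrary initial law. All i.i.d. laws are regular (McDiarmid, 1989), as are stationary, irreducible, aperiodic finite Markov chains (Paulin, 2015).

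**Differentially private sequential tests.** A *release* is an online randomized algorithm that, after each observation, publishes an element of a Polish space. It is $\varepsilon$-DP if the probability of any event about its whole output changes by a factor of at most $e^\varepsilon$ between neighboring streams. For a test, write $\varphi(y\mid x)=\Pr(\tau<\infty,\hat d=y\mid x)$.

**Definition 2.** A test is *fully private* if $(\tau,\hat d)$ is $\varepsilon$-DP. It is *decision-private* if $\varphi(y\mid x)\le e^\varepsilon\varphi(y\mid x')$ for all $y$ and all neighbors $x,x'$.

The first notion is that of Michel et al. (2025), and it implies the second. The second places no constraint on $\tau$, but it still yields a low-sensitivity statistic at each time.

**Lemma 1 (Envelope).** *For a decision-private test, let $\varphi_n(y\mid x_{1:n})=\inf\{\varphi(y\mid x'):x'_{1:n}=x_{1:n}\}$. Then*

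$$
\Pr(\tau\le n,\hat d=y\mid x)\le\varphi_n(y\mid x_{1:n})\le\varphi(y\mid x),
$$

*and either $\varphi_n(y\mid\cdot)\equiv0$ or $\log\varphi_n(y\mid\cdot)$ has sensitivity $\varepsilon$.*

*Proof.* The left side depends only on $x_{1:n}$, and it is at most $\varphi(y\mid x')$ for every continuation $x'$. For the last claim, append the same continuation to two neighboring prefixes, apply privacy, and take the infimum. ∎

We take the given tests to be Borel and allow statistics to be universally measurable, which $\varphi_n$ is (Bertsekas and Shreve, 1978, Chapter 7).

**The private rate.** Let $\mathcal F_m(H)$ be the set of $f:\mathcal X^m\to\mathbb R$ of sensitivity $\varepsilon$ such that $\mathbb E_P[e^{f(X_{1:m})}]\le1$ for all $P\in H$. Put $\mathcal F(H)=\bigcup_m\mathcal F_m(H)$ and

$$
I_\varepsilon(Q,H)=\sup_{m\ge1}\ \sup_{f\in\mathcal F_m(H)}\frac{\mathbb E_Q[f(X_{1:m})]}{m}\in[0,\varepsilon].
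$$

**Proposition 1.** *Let $Q$ be i.i.d. with marginal $\nu'$, and let $H$ consist of the i.i.d. laws with marginal in $\mathcal N$. If $\mathcal X$ is countable or $\mathcal N$ is weakly compact, then $I_\varepsilon(Q,H)=\inf_{\nu\in\mathcal N}D_\varepsilon(\nu'\|\nu)$.*

The proof is in Appendix D. Jacobsen et al. (2026) write $D_\varepsilon$ in the dual form $\inf_\xi\{\mathrm{KL}(\xi\|\nu)+\varepsilon\,\mathrm{TV}(\xi,\nu')\}$, which we do not need. For Bernoulli laws $\nu',\nu$ with means $q>p$, it equals $\mathrm{KL}(\nu'\|\nu)$ when the natural parameters differ by at most $\varepsilon$, and $\varepsilon q-\log(1-p+pe^\varepsilon)$ otherwise.

## 3 `SharedRadius` Mechanism

In `OutsideInterval`, widening the interval by one unit absorbs the change of one record at both boundaries. We apply this idea to every query. A single variable $Z$ sets the tolerance of all answers, and the privacy proof shifts $Z$ once.

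> **Algorithm 1: `SharedRadius`**
>
> **Require:** stream $x$, queries $q_1,q_2,\dots$ of sensitivity 1, offsets $r_t>0$, function $w$, budget $\varepsilon$, and in threshold mode a rate $\lambda>0$.
>
> 1. Draw $Z\ge0$ with density proportional to $e^{w(z)-\varepsilon z}$.
> 2. For each query $t$, set $R_t=Z+r_t$ and answer with fresh randomness.
>    - *Numeric mode:* output a uniform point of $[q_t(x)-R_t,\ q_t(x)+R_t]$.
>    - *Threshold mode:* draw $Y_t$ exponential with rate $\lambda$ and $V_t$ uniform on $[0,1/\lambda]$. Output $\top$ if both $q_t(x)+Y_t\ge R_t$ and $q_t(x)-V_t\ge-R_t$. Otherwise output $\bot$.

**Theorem 1.**

*(i) In numeric mode, let $r_t=t^2/\varepsilon$ and $w(z)=\sum_{t\ge1}\log(1+z/r_t)$. The infinite sequence of answers is $\varepsilon$-DP, and $U=\varepsilon Z$ satisfies*

$$
\mathbb E\big[e^{(1-\theta)U}\big]\le e^{3/\theta}\qquad\text{for all }\theta\in(0,1).
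\tag{2}
$$

*(ii) In threshold mode, let $r_t=\log(e/\mu_t)/(2\lambda)$ with $\mu_t\in(0,1/2]$. Here $q_t$ and $\mu_t$ may depend on earlier answers. Suppose that every transcript has at most $K$ answers $\top$ and satisfies $\sum_t\mu_t\le K/2$. Let $w(z)=4K\lambda z$, with $4K\lambda<\varepsilon$. Then the transcript is $\varepsilon$-DP. The answer is $\top$ whenever $q_t(x)\ge R_t$, and $\bot$ whenever $q_t(x)<-R_t$.*

In both modes, an error larger than $r_t+z$ requires $Z>z$. In threshold mode this is the role of the second comparison, which stops a large $Y_t$ from causing a large error on its own. The proof is in Appendix A.

## 4 A Private Ledger for All Sequential Tests

### 4.1 General Definition

A *dictionary* is a sequence of functions $f_i:\mathcal X^{m_i}\to\mathbb R$ of sensitivity $\varepsilon$. Let $S_i(n)$ be the sum of $f_i$ over the first $\lfloor n/m_i\rfloor$ consecutive disjoint blocks of length $m_i$. It also has sensitivity $\varepsilon$.

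> **Algorithm 2: `DP-Ledger`**
>
> **Curator.** Run one instance of `SharedRadius` as in Theorem 1(i). At each time $n_\ell=\ell^5$, ask the queries $S_i(n_\ell)/\varepsilon$ for $i=1,\dots,\ell$. Multiply the answers by $\varepsilon$ and publish them as $\hat S_{i,\ell}$.
>
> **Analyst, given $H$ and $\alpha$.** Let $b_\alpha=(\sqrt{\log(1/\alpha)}+4)^2$. Reject $H$ at
> $$\tau(H,\alpha)=\inf\big\{n_\ell:\ \hat S_{i,\ell}\ge b_\alpha+2\ell^4\text{ for some }i\le\ell\text{ with }f_i\in\mathcal F(H)\big\}.$$

To test $H_0$ against $H_1$, stop at $\min\{\tau(H_0,\alpha),\tau(H_1,\beta)\}$. Decide 1 if $H_0$ is rejected at that time, and 0 otherwise.

### 4.2 Generic Analysis

**(i) Privacy.** The ledger is $\varepsilon$-DP by Theorem 1(i). Analysts only post-process it, so the stopping times and decisions of any number of tests are jointly $\varepsilon$-DP.

**(ii) Correctness.** The error guarantee holds for all hypotheses at once, so a hypothesis may be chosen after looking at the ledger.

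**Theorem 2 (Correctness).** *For every law $P$ and every $\alpha\in(0,1)$, with $P$-probability at least $1-\alpha$ we have $\tau(H,\alpha)=\infty$ for all stable hypotheses $H$ that contain $P$. In particular, the two-sided test of stable hypotheses is $(\alpha,\beta)$-correct.*

**(iii) Sample Complexity.**

**Theorem 3 (Sample Complexity).** *Let $Q$ be regular. If some $f_i\in\mathcal F(H)$ has $R:=\mathbb E_Q[f_i]/m_i>0$, then*

$$
\limsup_{\alpha\to0}\frac{\mathbb E_Q[\tau(H,\alpha)]}{\log(1/\alpha)}\le\frac1R.
$$

Both proofs are in Appendix B. The other entries of the dictionary affect only lower-order terms, so we are free to make the dictionary very rich.

## 5 On the Optimality of `DP-Ledger`

### 5.1 Comparison with a Lower Bound

The following bound applies to tests that know $H$, $Q$ and $\alpha$, spend the entire budget on this one problem, and leave their stopping time unprotected. We set $1/0=\infty$.

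**Theorem 4 (Lower Bound).** *Let $H$ be any hypothesis and $Q$ a regular law. Consider a decision-private test that rejects $H$ with probability at most $\alpha$ under every $P\in H$. Whenever $t=\frac12\big(\log(1/\alpha)-nI_\varepsilon(Q,H)\big)$ is positive,*

$$
Q(H\text{ is rejected by time }n)\le e^{-t}+2e^{-t^2/(C_Q\varepsilon^2n)}.
$$

*If such tests issue any other decision with $Q$-probability at most $\beta$, then*

$$
\liminf_{\alpha,\beta\to0}\frac{\mathbb E_Q[\tau]}{\log(1/\alpha)}\ge\frac1{I_\varepsilon(Q,H)}.
$$

The proof is in Appendix C. Our main result is that one dictionary attains this bound for all the problems below simultaneously.

**Theorem 5 (Universal Optimality).** *There is a dictionary, depending only on $\mathcal X$ and $\varepsilon$, for which `DP-Ledger` satisfies*

$$
\limsup_{\alpha\to0}\frac{\mathbb E_Q[\tau(H,\alpha)]}{\log(1/\alpha)}\le\frac1{I_\varepsilon(Q,H)}
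\tag{3}
$$

*in each of the following cases.*

*(a) $\mathcal X$ is countable, $H$ is any stable hypothesis, and $Q$ is any regular law.*

*(b) $H$ is any set of i.i.d. laws whose marginals form a weakly compact set, and $Q$ is any i.i.d. law.*

*Given a countable list of stable hypotheses and a $\sigma$-finite measure on $\mathcal X$, the dictionary can be enlarged to cover a third case as well.*

*(c) $H$ is on the list, and $Q$ is any i.i.d. law whose marginal has a density with respect to that measure.*

The proof is in Appendix D. In these cases the two-sided test is first-order optimal at each law in $H_0$ and each law in $H_1$, as $\alpha,\beta\to0$ at any relative rate. Together with Proposition 1, Theorems 4 and 5 give (1).

For Bernoulli hypotheses with natural parameters $\theta_0<\theta_1$, Michel et al. (2025) bound the leading constant of `DP-SPRT` by $48\max\{1,(\theta_1-\theta_0)/\varepsilon\}/\mathrm{KL}$. The ledger attains $1/D_\varepsilon$ for all pairs at once. When $\theta_1-\theta_0\le\varepsilon$, this is Wald's non-private constant.

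Case (b) includes every weakly closed hypothesis on a compact space, such as a bound on the mean of a $[0,1]$-valued variable, or the independence of two such variables. It also covers the Gaussian hypothesis "mean at most 0, variance unknown". To see this, take $\mathcal X=[-\infty,\infty]$ and close the hypothesis. The closure adds only laws singular to any Gaussian alternative, and for those $D_\varepsilon$ takes its largest value $\varepsilon$.

### 5.2 The Limit of Universality

Countability in case (a) cannot be dropped. For $a\in\mathcal X$, let $Q_a$ be the law of the constant stream $(a,a,\dots)$, and let $H_a$ be the set of i.i.d. laws with no atom at $a$. The statistic $\varepsilon\mathbf 1_{\{a\}}$ shows that $I_\varepsilon(Q_a,H_a)=\varepsilon$.

**Theorem 6.** *Let $\mathcal X$ be uncountable, and fix any $\varepsilon$-DP release. For all but countably many $a$, every test of $H_a$ at level $1/4$ computed from this release rejects with $Q_a$-probability at most $1/2$.*

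*Proof.* Suppose not. Then there are an integer $n$ and uncountably many $a$ whose tests reject by time $n$ with $Q_a$-probability above $1/2$. Since $Q_{a'}\in H_a$ for $a'\ne a$, the laws of the first $n$ outputs under these $Q_a$ are pairwise at total variation distance at least $1/4$. By group privacy, they are all absolutely continuous with respect to any one of them. This contradicts the separability of $L^1$ of a probability measure on a Polish space. ∎

## 6 Protecting the Stopping Times of Arbitrary Tests

The threshold mode gives a finite-sample counterpart of Theorem 5 that needs no model for the data.

**Theorem 7 (Black-Box Transformation).** *Let $(\tau_j,\hat d_j)$, $j\le K$, be tests that are each decision-private with parameter $\varepsilon$ and have at most $M$ decisions. Let $\varphi^j$ be their decision probabilities. Fix $\rho\in(0,1]$, a total budget $\varepsilon'>\rho\varepsilon$, times $n_1<n_2<\cdots$, and a non-increasing sequence $\gamma_\ell\in(0,1]$. Put*

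$$
\Lambda_\ell=\frac M{\gamma_\ell}\,\big(4eM\ell^2\big)^{4K\rho\varepsilon/(\varepsilon'-\rho\varepsilon)}.
$$

*There are tests $(\tau'_j,\hat d'_j)$, stopping only at the times $n_\ell$, such that $(\tau'_j,\hat d'_j)_{j\le K}$ is jointly $\varepsilon'$-DP and, for every stream $x$ and all $j,\ell,y$,*

$$
\Pr(\tau'_j\le n_\ell,\ \hat d'_j=y\mid x)\le\Lambda_\ell\,\varphi^j(y\mid x)^\rho,
\tag{4}
$$

$$
\Pr(\tau'_j>n_\ell\mid x)\le\Pr(\tau_j>n_\ell\mid x)+\gamma_\ell.
\tag{5}
$$

Both bounds can be averaged over any law of the stream, using Jensen's inequality in (4). Take $n_1=1$ and $n_{\ell+1}=\lceil(1+\eta)n_\ell\rceil$, with $\eta\in(0,1)$, $M$ and $\gamma_\ell$ fixed. Each stopping time is then delayed by a factor of at most $1+\eta$, up to probability $\gamma_\ell$, and two choices are of particular interest.

- With $\rho=1$ and $\varepsilon'=(1+\eta)\varepsilon$, an error probability $\alpha$ becomes at most $(\log n)^{O(K)}\alpha$ by time $n$.
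- With $\rho=1-\eta$ and $\varepsilon'=\varepsilon$, all $K$ tests run on exactly the budget of one, and $\alpha$ becomes at most $(\log n)^{O(K)}\alpha^{1-\eta}$.

Choosing instead $\gamma_\ell=1/(\ell^2n_{\ell+1})$ and summing (5) gives $\mathbb E[\tau'_j]\le(1+\eta)\mathbb E[\tau_j]+2$. This adds $O(\log n)$ to $\log\Lambda_\ell$.

The factor $(\log n)^{\Theta(K)}$ is unavoidable, even for one test and for any fixed ratio $\varepsilon'/\varepsilon$.

**Theorem 8.** *Fix $K,\varepsilon,\varepsilon',\rho$ and let $n_\ell=2^\ell$. For every large enough $J$, there are $K$ binary decision-private tests with the following property. If jointly $\varepsilon'$-DP tests satisfy (4) and (5) for all $\ell\le2J$, with $\gamma_\ell\le1/4$ and a number $\Lambda$ in place of $\Lambda_\ell$, then*

$$
\Lambda\ge\tfrac18e^{-\varepsilon/2}\,(J/4)^{K\rho\varepsilon/(8\varepsilon')}.
$$

Both proofs are in Appendix E.

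## 7 Discussion and Future Work

To first order in $\log(1/\alpha)$, pure DP imposes one constraint on sequential testing: no record may move the log-evidence by more than $\varepsilon$. Protecting the stopping time and answering other questions about the same participants add only lower-order terms.

The convergence in Theorem 5 is not uniform in $(H,Q)$. The remainder depends on where a good statistic appears in the dictionary, and checking that $f_i\in\mathcal F(H)$ may be computationally hard. A practical ledger would list the statistics of the planned analyses first. The smallest remainder that a universal release can achieve on a given model remains open, as does the exact constant in the exponent of Theorems 7 and 8.

## References

- Azize, A., Wu, Y., Honda, J., Orabona, F., Ito, S., and Basu, D. (2025). Optimal regret of Bernoulli bandits under global differential privacy. *NeurIPS*.
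- Bertsekas, D. and Shreve, S. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.
- Brenner, H. and Nissim, K. (2010). Impossibility of differentially private universally optimal mechanisms. *FOCS*.
- Canonne, C., Kamath, G., McMillan, A., Smith, A., and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.
- Cohen, E., Lyu, X., Nelson, J., Sarlós, T., and Stemmer, U. (2023). Generalized private selection and testing with high confidence. *ITCS*.
- Durfee, D. (2023). Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.
- Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. (2009). On the complexity of differentially private data release. *STOC*.
- Ghosh, A., Roughgarden, T., and Sundararajan, M. (2009). Universally utility-maximizing privacy mechanisms. *STOC*.
- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
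- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 36.
- Jacobsen, B., Gonzalez, T., Brown, G., Fawaz, K., and Ramdas, A. (2026). Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.
- Jourdan, M. and Azize, A. (2025). Optimal best arm identification under differential privacy. *NeurIPS*.
- Lyu, M., Su, D., and Li, N. (2017). Understanding the sparse vector technique for differential privacy. *PVLDB*, 10.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Michel, T., Basu, D., and Kaufmann, E. (2025). DP-SPRT: Differentially private sequential probability ratio tests. arXiv:2508.06377.
- Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 20.
- Ram, A. and Ramdas, A. (2026). Optimal sequential tests yield log-optimal e-processes. arXiv:2605.12720.
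- Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 7.
- Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16.
- Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Ann. Math. Statist.*, 19.
- Zeitouni, O. and Gutman, M. (1991). On universal hypotheses testing via large deviations. *IEEE Trans. Inf. Theory*, 37.
- Zhang, W., Mei, Y., and Cummings, R. (2022). Private sequential hypothesis testing for statisticians: Privacy, error rates, and sample size. *AISTATS*.

# Appendix

## A Privacy of `SharedRadius`: Proof of Theorem 1

Let $x,x'$ be neighbors, and let $P_z(\cdot\mid x)$ be the law of the answers given $Z=z$. By the monotone class theorem, it suffices to consider events $E$ determined by finitely many answers.

**Step 1: Shifting the radius.** We show below that, in both modes,

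$$
P_z(E\mid x)\le e^{w(z+1)-w(z)}P_{z+1}(E\mid x')\qquad\text{for all }z\ge0.
\tag{6}
$$

This implies privacy, because

$$
\int_0^\infty e^{w(z)-\varepsilon z}P_z(E\mid x)\,dz\le e^\varepsilon\int_1^\infty e^{w(z)-\varepsilon z}P_z(E\mid x')\,dz.
$$

**Step 2: Numeric mode.** The interval of radius $z+r_t$ around $q_t(x)$ lies inside the interval of radius $z+1+r_t$ around $q_t(x')$. So the ratio of the two uniform densities is at most $(z+1+r_t)/(z+r_t)$. These factors exceed 1, and their product over all $t$ is $e^{w(z+1)-w(z)}$. This proves (6).

By Euler's product formula, $U$ has density proportional to

$$
e^{-u}\prod_{t\ge1}\Big(1+\frac u{t^2}\Big)=e^{-u}\,\frac{\sinh(\pi\sqrt u)}{\pi\sqrt u}=e^{-u}\sum_{k\ge0}\frac{\pi^{2k}u^k}{(2k+1)!}.
$$

This function has a finite integral, which is at least 1. Using $(2k+1)!\ge4^k(k!)^2$ and $\log(1/\theta)\le1/(e\theta)$, we obtain

$$
\mathbb E\big[e^{(1-\theta)U}\big]\le\sum_{k\ge0}\frac{\pi^{2k}k!}{(2k+1)!\,\theta^{k+1}}\le\frac1\theta e^{\pi^2/(4\theta)}\le e^{3/\theta}.
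$$

**Step 3: Threshold mode.** Fix a finite transcript, which fixes the queries and the weights $\mu_t$. At step $t$, write $q=q_t(x)$ and $R=z+r_t$. Under $(z,x)$ the probability of $\top$ is $uv$, where

$$
u=\min\{1,e^{\lambda(q-R)}\},\qquad v=\min\{1,\lambda(q+R)_+\}.
$$

Let $u',v'$ be the same quantities under $(z+1,x')$. This change lowers $q-R$ by an amount in $[0,2]$ and raises $q+R$ by an amount in $[0,2]$. Hence

$$
e^{-2\lambda}u\le u'\le u,\qquad v\le v'\le v+2\lambda.
$$

For the answer $\top$, this gives $uv\le e^{2\lambda}u'v'$.

For the answer $\bot$, there are two cases. If $v=1$, then $v'=1$ and $1-uv\le1-u'v'$. If $v<1$, then $q<1/\lambda-R$, so $u\le e^{1-2\lambda r_t}=\mu_t$. It follows that $u'v'-uv\le2\lambda\mu_t$ and $1-u'v'\ge1/2$. In both cases,

$$
1-uv\le e^{4\lambda\mu_t}(1-u'v').
$$

The product of these factors along the transcript is at most $\exp(2\lambda K+4\lambda\sum_t\mu_t)\le e^{4K\lambda}$. This proves (6).

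Finally, if $q<-R$, the second comparison fails. If $q\ge R$, the first comparison holds, and so does the second, because $q+R\ge2r_t\ge1/\lambda$. ∎

## B Correctness and Sample Complexity: Proofs of Theorems 2 and 3

At most $\ell^2$ queries are asked up to time $n_\ell$. Therefore

$$
|\hat S_{i,\ell}-S_i(n_\ell)|\le U+\ell^4\qquad\text{for all }i\le\ell,
\tag{7}
$$

where $U$ is independent of the data.

**Proof of Theorem 2.** Let $A$ be the set of indices $i$ such that $f_i\in\mathcal F(H)$ for some stable $H\ni P$. For $i\in A$, stability shows that $e^{f_i}$, evaluated on any block, has conditional expectation at most 1 given the earlier blocks. Hence $\mathbb E_P[e^{S_i(n)}]\le1$ for all $n$.

By (7), rejecting a true stable hypothesis requires $S_i(n_\ell)\ge b_\alpha+\ell^4-U$ for some $\ell$ and some $i\in A$ with $i\le\ell$. Given $U$, Markov's inequality and a union bound show that this has probability at most

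$$
\min\Big\{1,\ e^{U-b_\alpha}\sum_{\ell\ge1}\ell e^{-\ell^4}\Big\}\le\min\{1,e^{U-b_\alpha}\}\le e^{(1-\theta)(U-b_\alpha)}.
$$

Take $\theta=2/\sqrt{b_\alpha}$ and apply (2). The unconditional probability is at most $\exp(-b_\alpha+4\sqrt{b_\alpha})\le\alpha$. ∎

**Proof of Theorem 3.** Fix $\theta\in(0,R/2)$ and define

$$
W=\sup_{n\ge1}\big(\mathbb E_Q[S_i(n)]-S_i(n)-\theta n\big)_+.
$$

Regularity gives

$$
\mathbb E_Q[W]\le\sum_{n\ge1}\int_0^\infty2e^{-(\theta n+t)^2/(C_Q\varepsilon^2n)}\,dt<\infty.
$$

By stationarity, $\mathbb E_Q[S_i(n)]\ge(n-m_i)R$. Choose $\ell_0\ge i$ such that $3\ell^4\le\theta n_\ell$ and $n_{\ell+1}\le(1+\theta)n_\ell$ for all $\ell\ge\ell_0$. For these $\ell$, (7) gives

$$
\hat S_{i,\ell}-2\ell^4\ge(R-2\theta)n_\ell-m_iR-W-U.
$$

The test has stopped once the right side reaches $b_\alpha$, so

$$
\tau(H,\alpha)\le n_{\ell_0}+(1+\theta)\,\frac{b_\alpha+m_iR+W+U}{R-2\theta}.
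$$

The variables $W$ and $U$ are integrable and do not depend on $\alpha$, and $b_\alpha/\log(1/\alpha)\to1$. Take expectations, let $\alpha\to0$, and then let $\theta\to0$. ∎

## C Lower Bound: Proof of Theorem 4

Let $\varphi_n$ be the envelope of the decision "reject $H$", and write $I=I_\varepsilon(Q,H)$. If $\varphi_n\equiv0$, the test cannot reject by time $n$. Otherwise, Lemma 1 shows that $f=\log(\varphi_n/\alpha)$ has sensitivity $\varepsilon$ and satisfies $\mathbb E_P[e^f]\le1$ for all $P\in H$. Thus $f\in\mathcal F_n(H)$, and $\mathbb E_Q[f]\le nI$.

Using Lemma 1, the bound $\varphi_n\le1$ and regularity,

$$
Q(\text{reject by time }n)\le\mathbb E_Q[\varphi_n]\le\alpha e^{nI+t}+Q(f>nI+t)\le e^{-t}+2e^{-t^2/(C_Q\varepsilon^2n)}.
$$

Now fix $a>0$ with $aI<1$ and take $n=\lfloor a\log(1/\alpha)\rfloor$. The right side tends to 0 with $\alpha$. Hence $\mathbb E_Q[\tau]\ge n\,Q(\tau>n)\ge n(1-\beta-o(1))$. Let $a$ increase to $1/I$. ∎

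## D The Universal Dictionary: Proofs of Proposition 1 and Theorem 5

In Steps 1 to 3, $Q$ and $H$ are as in Proposition 1.

**Step 1: Upper bound on the rate.** We claim that every $f:\mathcal X^m\to\mathbb R$ of sensitivity $\varepsilon$ satisfies

$$
\mathbb E_{\nu'^{\otimes m}}[f]\le\log\mathbb E_{\nu^{\otimes m}}[e^f]+mD_\varepsilon(\nu'\|\nu).
$$

Let $\tilde f(x_{1:m-1})=\log\int e^{f(x_{1:m-1},a)}\nu(da)$, which also has sensitivity $\varepsilon$. The function $f(x_{1:m-1},\cdot)$ takes values in an interval of length $\varepsilon$. So its $\nu'$-mean is at most $\tilde f(x_{1:m-1})+D_\varepsilon(\nu'\|\nu)$, and the claim follows by induction on $m$. Consequently, $I_\varepsilon(Q,H)\le\inf_{\nu\in\mathcal N}D_\varepsilon(\nu'\|\nu)$.

**Step 2: Finitely many statistics suffice.** Fix $R<\inf_{\nu\in\mathcal N}D_\varepsilon(\nu'\|\nu)$. We find $g_1,\dots,g_k:\mathcal X\to[0,\varepsilon]$ such that

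$$
\text{for every }\nu\in\mathcal N\text{ there is }i\text{ with }\log\mathbb E_\nu[e^{g_i}]<\mathbb E_{\nu'}[g_i]-R.
\tag{8}
$$

Suppose first that $\mathcal N$ is weakly compact. Embed $\mathcal X$ homeomorphically in $[0,1]^{\mathbb N}$. Let $\mathcal G$ be the countable set of rational polynomials in finitely many coordinates, clipped to $[0,\varepsilon]$. By the Stone–Weierstrass theorem, $\mathcal G$ is dense among $[0,\varepsilon]$-valued functions in $L^1$ of every finite Borel measure, in particular $\nu+\nu'$. So each $\nu\in\mathcal N$ satisfies the strict inequality in (8) for some $g\in\mathcal G$. Since $g$ is bounded and continuous, the inequality holds on a weak neighborhood of $\nu$. A finite subcover gives (8) with all $g_i\in\mathcal G$.

Suppose next that $\mathcal X$ is countable, and identify it with a subset of $\mathbb N$. Given $g:\mathcal X\to[0,\varepsilon]$, round it down to a multiple of $\varepsilon/s$ and set it to 0 beyond $N$. This does not increase $\log\mathbb E_\nu[e^g]$, and it lowers $\mathbb E_{\nu'}[g]$ by at most $\varepsilon/s+\varepsilon\nu'(X>N)$. Only finitely many functions arise in this way. For large integers $s$ and $N$, they satisfy (8).

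**Step 3: Lower bound on the rate.** Given $\theta>0$, choose rationals $v_i$ with $0\le v_i-(\mathbb E_{\nu'}[g_i]-R)\le\theta$, and set

$$
f(x_{1:m})=\min_{i\le k}\sum_{t=1}^m\big(g_i(x_t)-v_i\big).
\tag{9}
$$

This function has sensitivity $\varepsilon$. For $\nu\in\mathcal N$, bounding the minimum by the term selected in (8) gives $\mathbb E_{\nu^{\otimes m}}[e^f]\le1$. Hence $f\in\mathcal F_m(H)$. By the law of large numbers and bounded convergence,

$$
\lim_{m\to\infty}\frac{\mathbb E_Q[f]}m=\min_i\big(\mathbb E_{\nu'}[g_i]-v_i\big)\ge R-\theta.
$$

Since $R$ and $\theta$ were arbitrary, Proposition 1 follows.

**Step 4: The dictionary.** By Theorem 3, it suffices to give a countable family of functions of sensitivity $\varepsilon$ whose members in $\mathcal F(H)$ have rates $\mathbb E_Q[f]/m$ approaching $I_\varepsilon(Q,H)$. We give one family for each case and enumerate their union.

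*Case (a).* Identify $\mathcal X$ with a subset of $\mathbb N$. For each $N$, partition it into the singletons up to $N$ and one cell containing the rest. For all positive integers $m,N,s$, include every function on $\mathcal X^m$ that has sensitivity $\varepsilon$, depends only on the cells of its arguments, and takes values in $(\varepsilon/s)\mathbb Z$. This family is countable.

Given $f\in\mathcal F_m(H)$, define

$$
f^{N,s}(x_{1:m})=\frac\varepsilon s\Big\lfloor\frac s\varepsilon\inf\big\{f(x'_{1:m}):x'_t\text{ lies in the cell of }x_t\text{ for all }t\big\}\Big\rfloor.
$$

The infimum has sensitivity $\varepsilon$. Rounding preserves this, because $\varepsilon$ is a multiple of the grid step. So $f^{N,s}$ belongs to the family. Moreover,

$$
f-\varepsilon/s-\varepsilon\,\#\{t:x_t>N\}\le f^{N,s}\le f.
$$

The upper bound gives $f^{N,s}\in\mathcal F_m(H)$. The lower bound gives $\mathbb E_Q[f^{N,s}]\to\mathbb E_Q[f]$ as $N,s\to\infty$.

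*Case (b).* Include all functions (9) with $g_i\in\mathcal G$ and rational $v_i$. Steps 1 to 3 show that this countable family suffices.

*Case (c).* The probability measures with a density with respect to the given measure have a countable subset that is dense in total variation. Consider each listed $H$, each i.i.d. law $Q'$ with marginal in this subset, and each integer $s\ge1$. For each such triple, include one $f\in\mathcal F(H)$ whose rate under $Q'$ is within $1/s$ of $I_\varepsilon(Q',H)$.

Coupling the observations coordinate by coordinate shows that $\mathbb E_Q[f]/m$ is $\varepsilon$-Lipschitz in the marginal of $Q$, for the total variation distance. The same is then true of $I_\varepsilon(Q,H)$. Hence the included functions approach $I_\varepsilon(Q,H)$ for every $Q$ in case (c). ∎

## E The Black-Box Transformation: Proofs of Theorems 7 and 8

**Proof of Theorem 7.** Set

$$
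\Delta=\rho\varepsilon,\qquad\lambda=\frac{\varepsilon'-\Delta}{4K},\qquad\mu_\ell=\frac1{4M\ell^2},\qquad r_\ell=\frac{\log(e/\mu_\ell)}{2\lambda},
$$

so that $\log\Lambda_\ell=2\Delta r_\ell+\log(M/\gamma_\ell)$. Run one instance of `SharedRadius` in threshold mode with budget $\varepsilon'$. At time $n_\ell$, go through the tests $j$ that are still running. For each decision $y$ whose envelope is not identically zero, ask the query

$$
q=\frac{\rho\log\varphi^j_{n_\ell}(y\mid x_{1:n_\ell})+\log\Lambda_\ell}{\Delta}-r_\ell
$$

with weight $\mu_\ell$. At its first $\top$, test $j$ stops with the corresponding decision.

*Privacy.* Each query has sensitivity 1 by Lemma 1. There are at most $K$ answers $\top$, and the weights sum to at most $K\pi^2/24\le K/2$. So Theorem 1(ii) applies. Also, $Z$ is exponential with rate $\varepsilon'-4K\lambda=\Delta$.

*Proof of (4).* If test $j$ stops with decision $y$ at a time $n_k\le n_\ell$, the corresponding query is at least $-Z-r_k$. Since $\varphi^j_{n_k}\le\varphi^j$ and $\Lambda_k\le\Lambda_\ell$, this implies

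$$
\Delta Z\ge-\log\big(\Lambda_\ell\,\varphi^j(y\mid x)^\rho\big).
$$

This event has probability at most $\Lambda_\ell\,\varphi^j(y\mid x)^\rho$.

*Proof of (5).* Let $p=\Pr(\tau_j\le n_\ell\mid x)$. The claim is trivial if $p\le\gamma_\ell$, so assume $p>\gamma_\ell$. By Lemma 1, some $y$ has $\varphi^j_{n_\ell}(y\mid x_{1:n_\ell})\ge p/M$. Since $\rho\le1$, its query satisfies $q\ge r_\ell+\Delta^{-1}\log(p/\gamma_\ell)$. Test $j$ has therefore stopped by time $n_\ell$ unless $\Delta Z>\log(p/\gamma_\ell)$. That event has probability

$$
\frac{\gamma_\ell}p=\gamma_\ell+\frac{\gamma_\ell}p(1-p)\le\gamma_\ell+1-p.\qquad∎
$$

**Proof of Theorem 8.** Let $r=\lfloor K\log(J/4)/(4\varepsilon')\rfloor$, and take $J$ large enough that $1\le r\le2^J$.

**Step 1: The tests.** Record $i$ is a pair $(k_i,\xi_i)$, with $k_i\in\{J+1,\dots,2J\}^K$ and $\xi_i\in\{-1,1\}$. The first $r$ records act as pointers to later signs. Test $j$ stops at time $\max_{i\le r}2^{k_{ij}}$ and computes

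$$
T_j=\sum_{i=1}^r\xi_{\,2^{k_{ij}-1}+i}.
$$

It outputs $y\in\{-1,1\}$ with probability $1/(1+e^{-\varepsilon yT_j/2})$. Each record affects at most one summand, so $T_j$ has sensitivity 2 and the test is decision-private.

**Step 2: The new stopping times reveal the pointers.** Suppose that $\Lambda e^{-\rho\varepsilon r/2}\le1/8$. For $k=(k^1,\dots,k^K)\in\{J+1,\dots,2J\}^K$, let $x^k$ be the stream whose first $r$ records equal $(k,1)$ and whose other records equal one fixed value. On $x^k$, test $j$ stops at time $2^{k^j}$. So (5) gives $\Pr(\tau'_j>2^{k^j}\mid x^k)\le1/4$.

For each $y$, we can change the signs after time $2^{k^j-1}$ to obtain a stream on which $T_j=-yr$. On that stream, decision $y$ has probability at most $e^{-\varepsilon r/2}$. The behavior of the new tests up to time $2^{k^j-1}$ does not depend on these signs. Hence (4) gives

$$
\Pr(\tau'_j\le2^{k^j-1},\ \hat d'_j=y\mid x^k)\le1/8.
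$$

Summing over the two decisions, we conclude that $\lceil\log_2\tau'_j\rceil=k^j$ with probability at least $1/2$.

**Step 3: Comparison with privacy.** Draw $k$ uniformly. Its coordinates are independent, so Fano's inequality shows that the mutual information between $k$ and $(\tau'_j)_{j\le K}$ is at least

$$
K\big(\tfrac12\log J-\log2\big)=\tfrac K2\log(J/4).
$$

Any two streams $x^k$ differ in at most $r$ records. By group privacy, the mutual information is at most $\varepsilon'r\le\frac K4\log(J/4)$, a contradiction. Therefore

$$
\Lambda>\tfrac18e^{\rho\varepsilon r/2}\ge\tfrac18e^{-\varepsilon/2}(J/4)^{K\rho\varepsilon/(8\varepsilon')}.\qquad∎
$$
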